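# A Short Proof of the DropConnect Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Rademacher complexity bound for DropConnect networks (Wan et al., 2013). It rests on one observation: if a neuron is selected for its fit to random signs, deleting its activation function cannot worsen that fit on average. The rest is a count of the connections that survive the mask. The proof uses no induction, Euclidean norm estimate or outside lemma. It avoids an incorrect step in the original derivation and improves the constant by a factor $\sqrt{kd}$, for $k$ classes and $d$ hidden units.

## 1. Introduction

Large neural networks are often regularized by removing parts of them at random during training. Dropout (Hinton et al., 2012) removes units, while DropConnect (Wan et al., 2013) removes individual weights. The main theorem of Wan *et al.* bounds the Rademacher complexity of the mask-averaged network by a multiple of that of its feature extractor. The multiple is linear in the probability $p$ of keeping a weight.

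Bounds of this kind are usually obtained one layer at a time (Bartlett and Mendelson, 2002), with activations handled by the contraction inequality of Ledoux and Talagrand (1991). The simplest proof of that inequality known to us is the induction of Meir and Zhang (2003); see also Maurer (2016). Gao and Zhou (2016) use contraction to bound a different complexity, in which every example carries its own mask. Zhai and Wang (2018) use a Rademacher bound to adapt dropout rates.

This paper proves the DropConnect theorem directly from the definitions. We exploit a property of *relu*, *tanh* and *sigmoid* that the contraction inequality ignores: they are monotone.

## 2. Motivation

Consider one neuron with $n$ inputs, weights $|w_t|\le B_h$, mask $m\in\{0,1\}^n$ and activation $a$. A proof must account for the mask and remove the activation.

### 2.1. The Mask

Wan *et al.* apply the Cauchy–Schwarz inequality. For one neuron, the step after their Equation (10) then requires

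$$\mathbf E_m\max_w\|m\star w\|_2\le p\sqrt n\,B_h,$$

where $\star$ is the entrywise product. The left side equals $B_h\mathbf E\sqrt N$ with $N\sim \mathrm{Binomial}(n,p)$. Since $\sqrt N\ge N/\sqrt n$, strictly for $0<N<n$, this step fails whenever $n\ge2$, $0<p<1$ and $B_h>0$. Replacing it by Jensen's inequality gives $\sqrt p$ instead of $p$.

We use the triangle inequality, as is standard for $\ell_1$-bounded weights (Bartlett and Mendelson, 2002). The mask then enters only through $\mathbf EN=pn$.

### 2.2. The Activation

The Meir–Zhang argument removes $a$ from one example at a time. It passes through a sequence of partly linearized maximization problems, comparing each with the next by a supremum over pairs of functions.

For monotone $a$, the original maximization problem is enough. Raising the random label of an example cannot lower the best neuron's pre-activation on that example. This lets us delete $a$ on all examples at once.

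Section 3 fixes the model and Section 4 states the bound. The complete proof is Lemma 1 and Theorem 1 of the appendix.

## 3. Model Description

The model of Wan *et al.* has parameters $\theta=\{W_g,W,W_s\}$ and three stages before the loss:

1. **Feature Extractor.** The parameters $W_g$ determine features $g_1,\dots,g_n$, each belonging to a class $\mathcal G$ of real functions. A bias is represented by a constant feature.

2. **DropConnect Layer.** Unit $j\in\{1,\dots,d\}$ outputs $a\circ h_j$, where
$$h_j=\sum_{t=1}^n M_{jt}W_{jt}\,g_t,\qquad M_{jt}\sim \mathrm{Bernoulli}(p).\tag{1}$$

3. **Output Layer.** Averaged over masks, the output for class $c\in\{1,\dots,k\}$ is
$$o_c=\sum_{j=1}^d (W_s)_{cj}\,\mathbf E_M[a\circ h_j].\tag{2}$$

As in their Definition 2, the softmax belongs to the loss. We write $\mathcal F$ for the class of all functions $o_c$, as $c$ and $\theta$ vary.

The activation is *relu*, *tanh* or the centered *sigmoid*, as in their Section 2.1. We use only that

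$$a(0)=0,\quad\text{and both } a(z)\text{ and } z-a(z)\text{ are nondecreasing.}\tag{3}$$

All three activations qualify, since their slopes lie in $[0,1]$. Remark 2 treats the uncentered sigmoid.

## 4. Model Generalization Bound

Suppose the entries of $W$ and $W_s$ are bounded in absolute value by $B_h$ and $B_s$. The appendix proves

$$\hat R_\ell(\mathcal F)\;\le\;2p\,dn\,B_sB_h\,\hat R_\ell(\mathcal G)\;\le\;p\left(2\sqrt k\,dB_s\,n\sqrt d\,B_h\right)\hat R_\ell(\mathcal G).\tag{4}$$

The last expression is the bound of Wan *et al.* In the middle one, $pdn$ is the expected number of surviving connections. The mask entries need not be independent, so Eqn. 4 also covers Dropout, whose mask is constant along each row.

The middle bound is optimal up to the factor 2. To see this, take *relu* and $\mathcal G=\{g\}$ with $g\ge0$, and set every weight to its upper limit. Then $o_c=p\,dn\,B_sB_h\,g$.

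## 5. Discussion

The original derivation uses the contraction theorem, separate lemmas for linear layers and mixtures, and a norm estimate for the masked weights. Here a single monotonicity observation and the triangle inequality suffice. Compared with a repaired derivation based on Meir and Zhang (2003), the induction and its intermediate maximization problems disappear.

Several ingredients are borrowed. Moving the mask average outside the supremum follows Wan *et al.* Pairing sign vectors that differ in one place, and paying a factor 2 for the absolute value, are familiar from proofs of contraction (Ledoux and Talagrand, 1991). The monotone response of a maximizer to a parameter is the basic idea of monotone comparative statics (Topkis, 1978). Our contribution is to use that idea in place of the induction. Lemma 1 implies the monotone case of the classical contraction inequality, but we have not seen this proof of it elsewhere.

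## 6. Appendix

### 6.1. Preliminaries

**Definition 1** (Rademacher Complexity). *Fix a sample $x_1,\dots,x_\ell$ and let $\sigma$ be uniform on $\{\pm1\}^\ell$. For a real function $u$ and a class $\mathcal H$ of such functions, put*

$$\langle\sigma,u\rangle=\frac2\ell\sum_{i=1}^\ell\sigma_i\,u(x_i),\qquad \hat R_\ell(\mathcal H)=\mathbf E_\sigma\sup_{u\in\mathcal H}|\langle\sigma,u\rangle|.$$

**Definition 2** (Winner). *Let $U$ be a finite nonempty list of real functions. Given $\sigma$, the score of $u\in U$ is $\langle\sigma,a\circ u\rangle$. The winner $u_\sigma$ is the first member of the list with the highest score.*

### 6.2. Bound Derivation

**Lemma 1** (Deleting the Activation). *If $a$ satisfies Eqn. 3, then*

$$\mathbf E_\sigma\langle\sigma,a\circ u_\sigma\rangle\le\mathbf E_\sigma\langle\sigma,u_\sigma\rangle .$$

*Proof.* Changing $\sigma_i$ from $-1$ to $+1$, with the other signs fixed, adds $\frac4\ell a(u(x_i))$ to the score of each $u$. A function lying below the old winner at $x_i$ gains no more than that winner does, so it cannot overtake it. Hence $u_\sigma(x_i)$ is nondecreasing in $\sigma_i$. By Eqn. 3, so is $u_\sigma(x_i)-a(u_\sigma(x_i))$. Averaging first over $\sigma_i$ and then over the other signs gives

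$$\mathbf E_\sigma\Big[\sigma_i\big(u_\sigma(x_i)-a(u_\sigma(x_i))\big)\Big]\ge0.$$

Now sum over $i$. □

**Theorem 1** (Complexity Bound). *For the network of Section 3, assume $|W_{jt}|\le B_h$ and $|(W_s)_{cj}|\le B_s$ for all indices, and $\hat R_\ell(\mathcal G)<\infty$. Then*

$$\hat R_\ell(\mathcal F)\le 2p\,dn\,B_sB_h\,\hat R_\ell(\mathcal G).$$

*Proof.* As an average of finitely many suprema, $\hat R_\ell(\mathcal F)$ is the supremum of the complexities of the finite subclasses of $\mathcal F$. We may therefore restrict $\theta$ to a finite set. For each unit $j$ and mask $M$, let $U^{j,M}$ list the zero function and the functions $h_j$ of Eqn. 1 as $\theta$ varies. Write $u_\sigma^{j,M}$ for its winner. Then

$$
\begin{aligned}
\hat R_\ell(\mathcal F)
&\le B_s\sum_{j}\mathbf E_M\mathbf E_\sigma\max_{u\in U^{j,M}}|\langle\sigma,a\circ u\rangle| &&\quad(5)\\
&\le 2B_s\sum_{j}\mathbf E_M\mathbf E_\sigma\langle\sigma,a\circ u^{j,M}_\sigma\rangle &&\quad(6)\\
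&\le 2B_s\sum_{j}\mathbf E_M\mathbf E_\sigma\langle\sigma,u^{j,M}_\sigma\rangle &&\quad(7)\\
&\le 2B_sB_h\sum_{j,t}\mathbf E_M[M_{jt}]\,\hat R_\ell(\mathcal G)=2p\,dn\,B_sB_h\,\hat R_\ell(\mathcal G). &&\quad(8)
\end{aligned}
$$

Eqn. 5 is the triangle inequality applied to Eqn. 2.

For Eqn. 6, the maximum in Eqn. 5 is the larger of the winning scores for $\sigma$ and for $-\sigma$. Both are nonnegative, because the zero function scores $0$. The maximum is thus at most their sum, and the two have the same mean.

Eqn. 7 is Lemma 1.

Eqn. 8 holds because, by Eqn. 1, every $u\in U^{j,M}$ satisfies

$$\langle\sigma,u\rangle\le B_h\sum_t M_{jt}\,\sup_{g\in\mathcal G}|\langle\sigma,g\rangle|.\qquad\square$$

The following remarks concern conventions and are not needed for the proof.

**Remark 1** (Vector Outputs). For each $\sigma$, the estimate behind Eqn. 5 holds for all $k$ outputs simultaneously. Measuring the network by $\mathbf E_\sigma\sup_\theta\|(\langle\sigma,o_c\rangle)_{c=1}^k\|_2$ therefore multiplies the bound of Theorem 1 by $\sqrt k$. The result is still within the constant of Wan *et al.*

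**Remark 2** (Centering). The original statement needs $a(0)=0$. With the uncentered sigmoid, $p=0$ and $B_s>0$, the class $\mathcal F$ contains nonzero constants. Its complexity is then positive, while the stated bound is zero. The same happens if the outputs are taken after the softmax. For the uncentered sigmoid, each output differs from its centered version by a constant of size at most $dB_s/2$. Since $\mathbf E|\sum_i\sigma_i|\le\sqrt\ell$, Theorem 1 holds in that case with $dB_s/\sqrt\ell$ added to the right side.
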